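\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\jl}{\langle\lambda\rangle}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\parindent0pt
\parskip8pt

\title{\bf Nudging versus time reversal in thermoacoustic tomography with small sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
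\maketitle

\begin{abstract}
In ThermoAcoustic Tomography (TAT), back and forth nudging (BFN) and iterated time reversal both inject the data into a backward wave equation. We ask how many iterations they need when this is done only on $N$ small sensors. We work in three dimensions with constant speed and exact data. The sensors are well separated balls of radius $\e$, centered on a sphere, with a limiting distribution as $N\to\infty$.

If $N\e\to0$, BFN with a gain of order $\e^{-2}$ recovers any given source to any given accuracy in $O(1/(N\e))$ iterations. In that many iterations, time reversal asymptotically leaves the norm of the error unchanged. If $N\e$ has a positive finite limit, we let $N\to\infty$ first and study the worst $L^2$ error after $n$ iterations over the unit ball of $H^\alpha$, $0<\alpha\le1/2$. For BFN with a smooth nudging profile and a gain of order $\e^{-2}$, this error is $n^{-\alpha+o(1)}$ under a visibility condition which allows half-sphere data. No sequence of gains gives a better exponent. For time reversal the error is at least $n^{-\alpha/2-o(1)}$, and it has exact order $n^{-\alpha/2}$ for uniformly distributed sensors around a concentric ball.
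\end{abstract}

\section{Introduction}

ThermoAcoustic Tomography (TAT) images a body from the ultrasound it emits after a short electromagnetic pulse. Its inverse problem is to find the initial value of a solution of the wave equation from measurements taken around the body.

Two families of iterative methods solve this problem by sending the data back into the medium. \emph{Time reversal} imposes them as a Dirichlet condition, and its iteration is the Neumann series of Stefanov and Uhlmann \cite{SU}. \emph{Back and forth nudging} (BFN), due to Auroux and Blum \cite{AB}, uses a feedback term with a finite gain $k$. Bonnefond and Marinesque \cite{BM} adapted BFN to TAT, with a feedback supported in an $\e$-neighborhood of the observation set. They proved a geometric error estimate when this set is a whole sphere. Related observers are analyzed in \cite{RTW,Haine,CO,IMT}. The geometric rates in this literature rest on an observability or visibility property of the set which carries the feedback.

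One experiment of \cite{BM} lies outside this theory. The authors keep one sensor out of $2$, $4$ or $8$. Both iterations slow down markedly, and the contours of the object appear long before its intensity, whereas a least squares method suffers much less. From their experiments as a whole, they also judge BFN to be more robust than the Neumann series to a loss of sensors. Practitioners know that isolated sensors act as point scatterers during time reversal \cite{HC}. This suggests the following question, which to our knowledge has not been studied:
\begin{quote}
\sf When the data are imposed only on many small sensors, how many iterations do the two methods need, and can a finite gain be essentially faster than time reversal?
\end{quote}

We answer it in the three-dimensional, constant speed, noise-free setting of the theorem of \cite{BM}, for $N$ sensors of radius $\e$, as $N\to\infty$ with $N\e$ bounded. Most rays then miss every sensor. The relevant parameters turn out to be the total capacity $N\e$ and the reduced gain $k\e^2$. If $N\e\to0$, the error decreases on the scale of $1/(N\e)$ iterations exactly when the limit of $k\e^2$ is positive and finite (Theorem~\ref{dilute}). If $N\e\to\kappa>0$, the limit iteration is no longer geometrically convergent. For sources in $H^\alpha$, $0<\alpha\le1/2$, and under a visibility condition, BFN with such a gain reaches the best exponent possible for any gain, while time reversal reaches at most half of it (Theorem~\ref{critical}).

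The mechanism is the following. A small Dirichlet ball takes energy from a wave only by scattering, in an amount of order $\e^2$. A ball with a suitable finite damping absorbs an amount of order $\e$.

The appearance of capacity in a limit of many small obstacles is classical \cite{MK,RT,CM}; see \cite{CHT} for the Faraday cage and \cite{KL} for the link with the scattering length. Time-domain versions and limit laws with memory are found in \cite{SWY,MS,DGSZ}. Our Proposition~\ref{limit} is a result of this type, proved with the usual monopole ansatz. The new results are those on the iterations.

Section~\ref{pres} describes the algorithms and states the two theorems. In Section~\ref{one} we compute the limit of one iteration and prove an energy inequality for it. The theorems are proved in Sections~\ref{proofdilute} and~\ref{proofcritical}.

\subsection*{Notation}

\begin{itemize}
\item $B(x,r)$ is the open ball in $\R^3$, $S$ is the unit sphere and $\mathrm dS$ its area measure;
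\item $\norm\cdot$ and $\scal\cdot\cdot$ are the norm and inner product of the complex space $L^2$, and $\norm\cdot_r$ is the norm of $H^r(\R^3)$. Functions on a subset of $\R^3$ are extended by zero;
\item $\jl=(1+\la^2)^{1/2}$;
\item $c$ and $C$ are positive constants independent of $N$ and of the number $n$ of iterations, and $a\asymp b$ means $cb\le a\le Cb$.
\end{itemize}

\section{Presentation of the method}\label{pres}

\subsection{The TAT problem with small sensors}

Let $\Omega$ be a nonempty open set with $\overline\Omega\subset B(0,1)$, at distance $d$ from $S$. For $f\in L^2$, let $u_f$ be the solution of
\[
(\partial_{tt}-\Delta)u_f=0\quad\hbox{in }\R^3\times\R,\qquad u_f(\cdot,0)=f,\qquad\partial_tu_f(\cdot,0)=0,
\]
and let $U_f(\cdot,t)=\int_0^tu_f$. The unknown is $f_0\in L^2(\Omega)$. The data are the values of $p_{\rm data}=u_{f_0}$ for $0\le t\le2$ on the \emph{sensors} $\overline B(x_j,\e)$, $1\le j\le N$. The centers $x_j\in S$, the radius $\e>0$ and the gain $k\in[0,\infty]$ depend on $N$. We assume that, as $N\to\infty$:
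\begin{itemize}
\item[($i$)] $|x_i-x_j|\ge cN^{-1/2}$ for $i\ne j$, and $\frac1N\sum_j\delta_{x_j}$ converges weakly to a probability measure $\omega$;
\item[($ii$)] $N\e\to\kappa\in[0,\infty)$;
\item[($iii$)] $k\e^2\to\beta\in[0,\infty]$;
\item[($iv$)] the nudging function is $\phi(x)=\sum_j\phi_0(|x-x_j|/\e)$. The fixed profile $\phi_0$ is $C^\infty$, equal to $1$ on $[0,1/2]$, positive on $[0,1)$ and zero on $[1,\infty)$.
\end{itemize}
By ($i$), $\omega\le C\ud S$. We write $\norm\cdot_\omega$ and $\scal\cdot\cdot_\omega$ for the norm and inner product of $L^2(\omega)$. We always take $N$ so large that the balls $B(x_j,3\e)$ are disjoint and lie in the shell $\mathcal A=\{\,||x|-1|<d/2\}$.

Some statements also use the visibility condition:
\begin{itemize}
\item[(V)] $\omega\ge c\ud S$ on a relatively open set $\Gamma\subset S$, and every line which meets $\overline\Omega$ meets $\Gamma$.
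\end{itemize}
It holds if $\omega$ is uniform on $S$. It also holds if $\omega$ is uniform on a half-sphere and $\overline\Omega$ lies in the corresponding open half-ball.

\subsection{Traces of free waves}

By Kirchhoff's formula, $U_f(x,t)$ is $t$ times the mean of $f$ on the sphere of center $x$ and radius $|t|$. Hence, for $f\in L^2(\Omega)$, both $U_f$ and $u_f$ vanish on $\mathcal A$ unless $d/2\le|t|\le2-d/2$. For $s\in\mathbb C$ we put
\[
\hat u_f(s)=\int_{-2}^0e^{-st}u_f(\cdot,t)\ud t,\qquad u_f^\sharp(s)=\hat u_f(s)+\hat u_f(-s).
\]
Since $u_f$ is even in time, $u_f^\sharp$ is its two-sided Laplace transform in $\overline B(0,1)$.

\begin{Lemma}\label{traces}
Let $f\in L^2(\Omega)$, $r\ge0$ and $p\in\R$.
\begin{itemize}
\item[(a)] If $u_f=0$ almost everywhere for $\omega\otimes\mathrm dt$, then $f=0$.
\item[(b)] $\int_\R\jl^{-2r}\norm{\hat u_f(p+i\la)}_\omega^2\ud\la\le C_{r,p}\norm f_{-r}^2$.
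\item[(c)] Under {\rm(V)}, $\norm f_{-r}^2\le C_r\int_\R\jl^{-2r}\norm{u^\sharp_f(i\la)}_\omega^2\ud\la$, and hence the same holds with $\hat u_f$ in place of $u_f^\sharp$.
\end{itemize}
\end{Lemma}

\begin{proof}
The trace identity of Finch, Patch and Rakesh \cite{FPR} states that, for $h$ compactly supported in $B(0,1)$,
\begin{equation}\label{fpr}
\norm h^2=\int_\R\int_S|t|\,|u_h|^2\ud S\ud t .
\end{equation}
In case (a), the polynomials $x\mapsto\int|x-y|^{2j}f(y)\ud y$, $j\ge0$, vanish on a subset of $S$ of positive area, hence on $S$. So all the spherical means of $f$ centered on $S$ vanish, and \eqref{fpr} gives $f=0$.

Let $\Omega'$ be a small neighborhood of $\overline\Omega$. By \eqref{fpr},
\begin{equation}\label{l2}
\norm{u_h}_{L^2(\omega\otimes\mathrm dt)}\le C\norm h,\qquad h\in L^2(\Omega').
\end{equation}
The reverse inequality holds under (V). Indeed, by compactness, all the lines meeting $\Omega'$ meet a fixed compact subset of $\Gamma$. Under this condition and injectivity, which is (a), it is proved in \cite[Theorem 3.4]{HN} that $\norm h\le C\norm{u_h}_{L^2(\Gamma\times(0,2))}$.

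Let $\theta\in C_0^\infty(-1,1)$ be real and even, with integral $1$ and Fourier transform $\Theta$. For $\delta\le\delta_0$ small, the function
$h=\Theta(\delta\sqrt{-\Delta})f=\int\theta(t)u_f(\cdot,\delta t)\ud t$
is supported in $\Omega'$, and $u_h^\sharp(i\la)=\Theta(\delta\la)u_f^\sharp(i\la)$. For $r>0$, apply \eqref{l2} and its reverse to $h$, square, and integrate against $\delta^{2r-1}\ud\delta$. Since
\[
\int_0^{\delta_0}\delta^{2r-1}\Theta(\delta\la)^2\ud\delta\asymp\jl^{-2r},
\]
we obtain (c), and (b) for $u_f^\sharp(i\la)$. The case $r=0$ needs no smoothing. Finally, on $S$, $e^{-pt}1_{t<0}u_f$ is the product of $u_f$ with a fixed function in $C_0^\infty(\R)$. Such a multiplication is bounded on $H^{-r}(\R;L^2(\omega))$, which gives (b).
\end{proof}

\subsection{Nudging and time reversal}

For finite $k$ the following algorithm is that of \cite{BM}, with the fixed support $\Omega$.

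\begin{Definition}[One iteration]
Let $f_n\in L^2(\Omega)$ be the current estimate.
\begin{enumerate}
\item {\sf [Forward evolution]} Compute $u_{f_n}$ up to time $2$.
\item {\sf [Backward evolution]} From the Cauchy data of $u_{f_n}$ at time $2$, solve
\[
(\partial_{tt}-\Delta)\tilde p=k\phi\,\partial_t(\tilde p-p_{\rm data})
\]
down to time $0$. For $k=\infty$, solve instead the free equation outside the sensors, with $\tilde p=p_{\rm data}$ on the sensors.
\item {\sf [Update]} Set $f_{n+1}=1_\Omega\,\tilde p(\cdot,0)$.
\end{enumerate}
\end{Definition}

For $k=\infty$, the update adds to $f_n$ the time reversal of the residual $p_{\rm data}-u_{f_n}$, imposed as a Dirichlet condition on the sensors. This is the usual way to run time reversal on a discrete array \cite{TC}, and it is what we call \emph{time reversal} below.

The cutoff in the third step is not bounded on $H^1$, so we measure errors in $L^2$. Put $a=k\phi$. For $f\in L^2(\Omega)$, let $V$ solve
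\begin{equation}\label{V}
(\partial_{tt}-\Delta+a\partial_t)V=0\quad\hbox{for }t>-2,\qquad (V,\partial_tV)=(U_f,u_f)\quad\hbox{at }t=-2 .
\end{equation}
For $k=\infty$ the damping is replaced by the condition $V=0$ on the sensors. Define
\[
K_Nf=1_\Omega\,\partial_tV(\cdot,0).
\]
The data in \eqref{V} vanish near the sensors, so $\partial_tV$ solves the same equation with the Cauchy data of $u_f$. For $f=f_n-f_0$, it is therefore $(\tilde p-p_{\rm data})(\cdot,-t)$. Thus
\[
f_{n+1}-f_0=K_N(f_n-f_0).
\]
The energy of $V$ is nonincreasing and that of $U_f$ is constant, so
\begin{equation}\label{energy}
\norm{\nabla V(t)}^2+\norm{\partial_tV(t)}^2\le\norm f^2,\qquad\hbox{and}\qquad\norm{K_N}\le1 .
\end{equation}
We write $K_{N,k}$ when the gain has to be displayed.

\begin{Theorem}[Vanishing capacity]\label{dilute}
Assume {\rm($i$)--($iv$)} with $\kappa=0$. Let $f\in L^2(\Omega)$. For every $\tau>0$ the limit
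\[
D(\tau)=\lim_{N\to\infty}\norm{K_N^{\lfloor\tau/(N\e)\rfloor}f}
\]
exists, and:
\begin{itemize}
\item[(a)] if $0<\beta<\infty$, then $D(\tau)\to0$ as $\tau\to\infty$;
\item[(b)] if $\beta=0$ or $\beta=\infty$, in particular for time reversal, then $D(\tau)=\norm f$ for all $\tau$.
\end{itemize}
Moreover, if $n_N=o(1/(N\e))$, then $K_{N,k_{n_N}}\cdots K_{N,k_1}f\to f$ uniformly over all choices of gains $k_i\in[0,\infty]$.
\end{Theorem}

No visibility is needed here. For the second theorem, let
\[
\mathcal F_\alpha=\{f\in L^2(\Omega):\norm f_\alpha\le1\}.
\]
For $\alpha<1/2$, piecewise smooth phantoms belong to a multiple of this class.

\begin{Theorem}[Positive capacity]\label{critical}
Assume {\rm($i$)--($iv$)} with $\kappa>0$. Let $0<\alpha\le1/2$ and $\eta>0$. For every $n\ge1$ the limit
\[
\E(n)=\lim_{N\to\infty}\ \sup_{f\in\mathcal F_\alpha}\norm{K_N^nf}
\]
exists, and:
\begin{itemize}
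\item[(a)] {\sf [Nudging]} if $0<\beta<\infty$ and {\rm(V)} holds, then $\E(n)\le C_\eta\,n^{-\alpha+\eta}$;
\item[(b)] {\sf [Arbitrary gains]}
\[
\liminf_{N\to\infty}\ \inf_{k_1,\dots,k_n\in[0,\infty]}\ \sup_{f\in\mathcal F_\alpha}\norm{K_{N,k_n}\cdots K_{N,k_1}f}\ge c\,n^{-\alpha};
\]
\item[(c)] {\sf [Time reversal]} if $\beta=\infty$, then $\E(n)\ge c_\eta\,n^{-\alpha/2-\eta}$;
\item[(d)] if $\beta=\infty$, $\omega=\mathrm dS/4\pi$ and $\Omega=B(0,R)$, then $\E(n)\asymp n^{-\alpha/2}$.
\end{itemize}
\end{Theorem}

Thus, under (V) and in this limit, BFN reaches the accuracy $\delta$ in $\delta^{-1/\alpha+o(1)}$ iterations. Time reversal needs at least the square of this number, up to a factor $\delta^{o(1)}$.

\section{The limit of one iteration}\label{one}

\subsection{A single sensor}

For $\re z\ge0$, consider the problem
\begin{equation}\label{ode}
y''=z\phi_0y,\qquad y(0)=0,\qquad y'(1)=1,
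\end{equation}
and set $m(z)=1-y(1)$, so that $y(r)=r-m(z)$ for $r\ge1$. This is the scattering length of the potential $z\phi_0(|x|)$.

\begin{Lemma}\label{m}
There is a finite positive measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{stieltjes}
m(z)=\int\frac{z}{1+zt}\ud\nu(t),\qquad\int\frac{\mathrm d\nu(t)}t=1 .
\end{equation}
In particular $|m|\le1$, and $m(z)\to1$ as $z\to+\infty$. Moreover, for every $q>1$,
\begin{equation}\label{imm}
\frac{\im m(i\la)}{\la}\ge c_q\jl^{-q},\qquad\la\in\R\setminus\{0\}.
\end{equation}
\end{Lemma}

\begin{proof}
Problem \eqref{ode} is equivalent to $y(r)=r-z\int_0^1\min(r,r')\phi_0(r')y(r')\ud r'$. Let $Q$ be the positive operator on $L^2(0,1)$ with kernel $\sqrt{\phi_0(r)}\min(r,r')\sqrt{\phi_0(r')}$, and let $e(r)=r\sqrt{\phi_0(r)}$. The problem is uniquely solvable, and $m(z)=z\scal{(1+zQ)^{-1}e}{e}$. The spectral theorem gives the first formula, with $\nu$ on $[0,\infty)$.

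For $z>0$, $y$ is nonnegative and convex, with $0\le y'\le1$. With $y_1=y(1)$ we get
\[
1\ge\int_0^1z\phi_0y\ge\frac{zy_1}2\int_{1-y_1/2}^1\phi_0 .
\]
So $y_1\to0$ as $z\to+\infty$, and monotone convergence gives the rest of \eqref{stieltjes}.

By \eqref{stieltjes}, the left side of \eqref{imm} extends to a continuous, even and positive function. It suffices to consider large $\la$. Multiplying \eqref{ode} by $\bar y$ and integrating gives
\[
\im m(i\la)=\int_0^1\la\phi_0|y|^2 .
\]
Let $r_0$ be the largest point at which $\la\phi_0=1$, and fix an integer $M\ge2$. The Landau--Kolmogorov inequality $\sup|F'|\le C_M(\sup|F|)^{1-1/M}(\sup|F^{(M)}|)^{1/M}$ on $[r_0,\infty)$, applied to $F=\la\phi_0$, gives $|\la\phi_0'|\le C\la^{1/M}$ there. Hence $\la\phi_0\ge1/2$ on an interval $J=[r_0,r_0+\delta]\subset[0,1]$, with $\delta=c\la^{-1/M}$.

On $[r_0,1]$ we have $|y''|\le|y|$. By Gronwall's lemma, $|y|+|y'|$ is comparable there to its value $\rho$ at $r_0$, and $\rho\ge c$ because $y'(1)=1$. On $J$, $y$ differs by $O(\rho\delta^2)$ from its affine Taylor polynomial at $r_0$, whose $L^2(J)$ norm is at least $c\rho\delta^{3/2}$. So $\im m(i\la)\ge c\delta^3=c'\la^{-3/M}$ for large $\la$. As $M$ is arbitrary, \eqref{imm} follows.
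\end{proof}

When $\beta=\infty$, the expression $m(\beta s)$ stands for $1$.

\subsection{Many sensors}

Define the single layer potential
\[
G_s\xi(x)=\int_S\frac{e^{-s|x-y|}}{|x-y|}\,\xi(y)\ud\omega(y).
\]
Restricted to $S$, it is an operator on $C(S)$ and on $L^2(\omega)$. By Schur's test its norm is at most $C/(1+\re s)$ for $\re s\ge0$. Fix $s_0\ge2$ such that $\kappa\norm{G_s}\le1/2$ on both spaces for $\re s\ge s_0-1$. For these $s$, put
\[
Y(s)=\frac{m(\beta s)}s\bigl(1+\kappa\,m(\beta s)G_s\bigr)^{-1},\qquad\hbox{so that}\quad\norm{Y(s)}\le\frac2{|s|}.
\]
We define an operator $A$ on $L^2(\Omega)$ by
\begin{equation}\label{A}
\scal{Af}g=2\int_\R\scal{Y(s)\hat u_f(s)}{\hat u_g(-\bar s)}_\omega\ud\la,\qquad s=s_0+i\la .
\end{equation}
Lemma~\ref{traces}(b) gives, with a constant independent of $\beta$,
\begin{equation}\label{upper}
\norm{Af}\le C\norm f_{-1},\qquad|\scal{Af}f|\le C\norm f_{-1/2}^2 .
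\end{equation}
In particular $A$ is compact.

\begin{Proposition}\label{limit}
Let $f\in C_0^\infty(\Omega)$. Then $\norm{f-K_{N,k}f}\le C_fN\e$ for all $k\in[0,\infty]$. Under {\rm($i$)--($iv$)},
\[
\frac{f-K_Nf}{N\e}\longrightarrow Af\quad\hbox{in }L^2(\Omega).
\]
\end{Proposition}

\begin{proof}
We may take $f$ real, and we write $\hat u=\hat u_f$. For $t\le0$, the function $w=u_f-\partial_tV$ solves
\[
(\partial_{tt}-\Delta+a\partial_t)w=a\,\partial_t(1_{t<0}u_f),\qquad w=0\quad\hbox{for }t\le-2 .
\]
We continue it to $t>0$ by this equation. Then $f-K_Nf=1_\Omega w(\cdot,0)$, and the Laplace transform $\hat w(s)\in H^1(\R^3)$ satisfies
\begin{equation}\label{laplace}
(s^2-\Delta+sa)\hat w=sa\hat u,\qquad\re s>0 .
\end{equation}
For $k=\infty$, read $\hat w=\hat u$ on the sensors and $(s^2-\Delta)\hat w=0$ elsewhere.

{\sf Step 1: a bound by the capacity.} Let $\re s\ge1$ and $\tnorm v^2=\norm{\nabla v}^2+|s|^2\norm v^2$. Let $\zeta$ be a sum of rescaled cutoffs, equal to $1$ on the balls $B(x_j,2\e)$ and supported in the balls $B(x_j,3\e)$. Then $\norm\zeta_1^2\le CN\e$. The function $v=\hat w-\zeta\hat u$ solves
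\[
(s^2-\Delta+sa)v=-(s^2-\Delta)(\zeta\hat u),
\]
with a homogeneous Dirichlet condition if $k=\infty$. Multiplying by $\bar s\bar v$ and taking real parts, as in \cite{BH}, we get $\tnorm v\le|s|\,\tnorm{\zeta\hat u}$. Therefore
\[
\tnorm{\hat w}\le C|s|^2\sqrt{N\e}\,\norm{\hat u(s)}_{C^1(\mathcal A)} .
\]
The distribution $(s^2-\Delta)\hat w$ is supported on the sensors. So, for $x\in\Omega$, $\hat w(x)$ is its pairing with $\zeta e^{-s|x-\cdot|}/(4\pi|x-\cdot|)$. This function has $\tnorm\cdot$ norm at most $C|s|\sqrt{N\e}$. Hence
\begin{equation}\label{capbound}
|\hat w(x,s)|\le CN\e\,|s|^3\norm{\hat u(s)}_{C^1(\mathcal A)},\qquad x\in\Omega,
\end{equation}
uniformly in $k$. The last factor decays rapidly on vertical lines. Since $w(\cdot,0)=\frac1{2\pi}\int\hat w(s_0+i\la)\ud\la$, the first assertion follows.

{\sf Step 2: one sensor, for real $s>s_0-1$.} Let $a_0=k\phi_0(|x|/\e)$, and let $\psi\ge0$ be the $H^1$ solution of $(s^2-\Delta+sa_0)\psi=sa_0$. For $k=\infty$, take $\psi=1$ on $\overline B(0,\e)$. As $\psi$ is radial,
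\[
\psi(x)=\e\,m_N\frac{e^{-s|x|}}{|x|},\qquad|x|\ge\e,
\]
for some number $m_N$. We claim that $m_N\to m(\beta s)$.

For $k=\infty$ we have $m_N=e^{s\e}$. Otherwise, let $y$ solve \eqref{ode} with $z=k\e^2s$, and put $\psi_0=1-y(r)/r$, $r=|x|/\e$. Then $0\le\psi_0\le\e/|x|$ and
\[
(s^2-\Delta+sa_0)(\psi_0-\psi)=s^2\psi_0 .
\]
By the maximum principle, $0\le\psi_0-\psi\le\e(1-e^{-s|x|})/|x|\le s\e$. At $|x|=\e$ this reads $|m(k\e^2s)-m_Ne^{-s\e}|\le s\e$, which proves the claim.

{\sf Step 3: all the sensors, for real $s>s_0-1$.} Write $m=m(\beta s)$ and $\psi_j=\psi(\cdot-x_j)$. Let $\xi\in C(S)$ solve $\xi+\kappa mG_s\xi=\hat u$ on $S$, and set $\tilde w=\sum_j\xi(x_j)\psi_j$. By \eqref{laplace},
\[
(s^2-\Delta+sa)(\hat w-\tilde w)=sa\,\varrho,
\]
where, on the $j$th sensor,
\[
\varrho=\hat u-\xi(x_j)-\sum_{i\ne j}\xi(x_i)\psi_i .
\]
For $k=\infty$, read $\hat w-\tilde w=\varrho$ on the sensors.

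The last sum equals $\kappa mG_s\xi(x_j)+o(1)$, uniformly in $j$ and on the sensor. Indeed, by ($i$), at most $CNt^2$ centers $x_i\ne x_j$ lie within distance $t$ of $x_j$. So the centers within distance $\delta$ contribute $O(\delta)$, as does the corresponding part of $G_s\xi(x_j)$. Once the singularity is removed by a continuous cutoff, the remaining sums converge uniformly, by weak convergence and equicontinuity. Hence $\sup|\varrho|\to0$.

Now $(s^2-\Delta+sa)\sum_j\psi_j\ge sa$; for $k=\infty$, $\sum_j\psi_j\ge1$ on the sensors. The maximum principle gives $|\hat w-\tilde w|\le\sup|\varrho|\sum_j\psi_j$, which is $o(N\e)$ on $\Omega$. Thus
\begin{equation}\label{pointwise}
\frac{\hat w(x,s)}{N\e}\longrightarrow mG_s\xi(x)=G_s\bigl[sY(s)\hat u(s)\bigr](x),\qquad x\in\Omega .
\end{equation}

{\sf Step 4: back to the time domain.} By \eqref{capbound} and Vitali's theorem, \eqref{pointwise} holds for all complex $s$ with $\re s>s_0-1$. By dominated convergence, $(f-K_Nf)/(N\e)$ converges in $L^2(\Omega)$ to
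\begin{equation}\label{Apoint}
\frac1{2\pi}\int_\R G_s\bigl[sY(s)\hat u_f(s)\bigr]\ud\la,\qquad s=s_0+i\la .
\end{equation}
For $g\in C_0^\infty(\Omega)$ and $y\in S$, Kirchhoff's formula gives
\[
\int\frac{e^{-s|x-y|}}{|x-y|}g(x)\ud x=4\pi\int_0^\infty e^{-st}U_g(y,t)\ud t=\frac{4\pi}s\,\hat u_g(y,-s).
\]
Applying this to $\bar g$, we see that \eqref{Apoint} equals $Af$.
\end{proof}

\subsection{Energy inequality}

The difference between a finite and an infinite reduced gain is contained in the next lemma.

\begin{Lemma}\label{coercive}
\begin{itemize}
\item[(a)] If $0<\beta<\infty$, then for every $q>1$,
\[
\re\scal{Af}f\ge c_q\int_\R\jl^{-q}\norm{\hat u_f(i\la)}_\omega^2\ud\la .
\]
\item[(b)] If $\beta=\infty$, then $A=A_1-\kappa A_2$, where $A_1$ is skew-adjoint and $A_2$ is given by \eqref{A} with $s^{-1}G_s(1+\kappa G_s)^{-1}$ in place of $Y(s)$.
\end{itemize}
\end{Lemma}

\begin{proof}
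(a) Let $\re s\ge0$ and $\mu(s)=m(\beta s)/s=\int\beta(1+\beta st)^{-1}\ud\nu(t)$. We have $|(1+\beta st)^{-1}|^2\le\re(1+\beta st)^{-1}$. By the Cauchy--Schwarz inequality, $0<|\mu|^2\le b\re\mu$, with $b=\beta\int\mathrm d\nu$.

For $\re s>0$, the function $v=G_s\xi$ solves $(s^2-\Delta)v=4\pi\xi\omega$ in $\R^3$. Hence
\[
4\pi\re\scal{sG_s\xi}\xi_\omega=(\re s)\bigl(\norm{\nabla v}^2+|s|^2\norm v^2\bigr)\ge0 .
\]
By continuity, $sG_s$ is accretive for $\re s=0$ as well. So the operator $Z(s)=\mu(s)^{-1}+\kappa sG_s$ satisfies
\[
\re Z\ge\re(1/\mu)\ge1/b,\qquad\norm Z\le C/|\mu| .
\]
It follows that $Y=Z^{-1}$ is bounded and continuous on $\re s\ge0$, and holomorphic inside. Moreover
\[
\re\scal{Y\xi}\xi_\omega\ge\re(1/\mu)\norm{Y\xi}_\omega^2\ge c\,|\mu|^2\re(1/\mu)\norm\xi_\omega^2=c\,(\re\mu)\norm\xi_\omega^2 .
\]
For $f\in C_0^\infty(\Omega)$ we can move the line of integration in \eqref{A} to $\re s=0$, where $-\bar s=s$. There $\re\mu(i\la)=\im m(i\beta\la)/\la$. We conclude by \eqref{imm} and density.

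(b) Here $Y(s)=s^{-1}-\kappa s^{-1}G_s(1+\kappa G_s)^{-1}$. By Plancherel's theorem, the first term contributes $4\pi\int_{-2}^0\scal{U_f}{\partial_tU_g}_\omega\ud t$ to \eqref{A}. This form is skew, because $U_f$ and $U_g$ vanish on $S$ at both endpoints.
\end{proof}

\section{Proof of Theorem~\ref{dilute}}\label{proofdilute}

We use the following product formula \cite[Chapter 1, Theorem 6.5]{EK}. Suppose that the $K_N$ are contractions, that $h_N\to0^+$, and that $(I-K_N)f/h_N\to Af$ on a core of the generator $-A$ of a contraction semigroup. Then $K_N^{\lfloor\tau/h_N\rfloor}\to e^{-\tau A}$ strongly.

Here $A$ is bounded, so $C_0^\infty(\Omega)$ is a core, and $A$ is accretive by \eqref{energy} and Proposition~\ref{limit}. With $h_N=N\e$ we obtain $D(\tau)=\norm{e^{-\tau A}f}$.

If $\beta=0$, then $A=0$. If $\beta=\infty$, then $A$ is skew-adjoint by Lemma~\ref{coercive}(b), since $\kappa=0$. This proves (b).

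If $0<\beta<\infty$, Lemmas~\ref{coercive}(a) and~\ref{traces}(a) give $\re\scal{Af}f>0$ for $f\ne0$. So $A^*$ has no eigenvalue on $i\R$. As $A$ is compact, its spectrum is countable. By the theorem of Arendt--Batty and Lyubich--V\~u \cite{ArB,LV}, a bounded semigroup whose generator has these two properties tends strongly to $0$. This proves (a).

Finally, for contractions $T_1,\dots,T_n$ we have
\begin{equation}\label{telescope}
\norm{T_n\cdots T_1f-f}\le\sum_{i=1}^n\norm{T_if-f}.
\end{equation}
For $f\in C_0^\infty(\Omega)$, the last assertion follows from the uniform bound in Proposition~\ref{limit}. It extends to $L^2(\Omega)$ by density. \qed

\section{Proof of Theorem~\ref{critical}}\label{proofcritical}

\subsection{The limit iteration}

By Proposition~\ref{limit} and \eqref{energy}, $K_N$ converges strongly to the contraction
\[
K=I-\kappa A .
\]
The class $\mathcal F_\alpha$ is precompact in $L^2(\Omega)$, so $\E(n)$ exists and equals $\sup_{\mathcal F_\alpha}\norm{K^nf}$. By duality and the inequality $\norm h_{-\alpha}\le\norm h_{-r}^{\alpha/r}\norm h^{1-\alpha/r}$,
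\begin{equation}\label{dual}
\E(n)\le\sup_{\norm g\le1}\norm{K^{*n}g}_{-r}^{\alpha/r},\qquad r\ge\alpha .
\end{equation}

\begin{Lemma}\label{peripheral}
The closure $\mathcal N$ of the numerical range of $K$ meets the unit circle at most at the point $1$.
\end{Lemma}

\begin{proof}
Suppose that $\scal{Kf_j}{f_j}\to z$, with $\norm{f_j}=1$, $|z|=1$ and $z\ne1$. Then $(K-z)f_j\to0$. As $I-K$ is compact, $z$ is an eigenvalue. It is therefore enough to show that $\norm{Kf}=\norm f$ implies $Kf=f$.

Let $V_N$ be the solution of \eqref{V}, and let $W_N=U_f-V_N$ on $[-2,0]$. These functions are supported in $|x|\le4$, have bounded energy and have zero Cauchy data at $t=-2$. They solve the free wave equation outside the sensors. If $\norm{K_Nf}\to\norm f$, then \eqref{energy} forces
\[
W_N(0)\to0\quad\hbox{in }H^1,\qquad\partial_tW_N(0)\to f-Kf\quad\hbox{in }L^2(\R^3).
\]
Let $W$ be a weak limit of a subsequence, extended by zero for $t\notin[-2,0]$. Then
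\[
(\partial_{tt}-\Delta)W=-(f-Kf)\,\delta_{t=0}\qquad\hbox{for }|x|\ne1 .
\]
In $|x|>1$, the Fourier transform of $W$ in time solves a Helmholtz equation and vanishes for $|x|>4$. By analyticity, $W=0$ for $|x|>1$. So, for $t<0$, $W$ is a finite energy solution of the homogeneous Dirichlet problem in $B(0,1)$ with zero initial data. Hence $W=0$, and $f-Kf=0$.
\end{proof}

\subsection{Upper bound for nudging}

We prove (a). Fix $1<q<2$. By Lemmas~\ref{coercive}(a) and~\ref{traces}(c),
\begin{equation}\label{lower}
\re\scal{(I-K)f}f\ge c\norm f_{-q/2}^2 .
\end{equation}
Let $\norm f=1$ and $z=\scal{Kf}f$. By \eqref{upper}, interpolation and \eqref{lower},
\[
|1-z|\le C\norm f_{-1/2}^2\le C\norm f_{-q/2}^{2/q}\le C\bigl(\re(1-z)\bigr)^{1/q}.
\]
Since $q<2$, it follows that
\[
1-|z|^2=2\re(1-z)-|1-z|^2\ge c|1-z|^q
\]
for $z\in\mathcal N$ near $1$. By Lemma~\ref{peripheral} and compactness, this holds on all of $\mathcal N$ with a smaller $c$. Hence $|z^n(1-z)|\le Cn^{-1/q}$ on $\mathcal N$.

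Crouzeix's theorem \cite{Cr} states that $\norm{P(K)}\le11.08\,\sup_{\mathcal N}|P|$ for every polynomial $P$; this way of estimating iterates goes back to \cite{DD}. We obtain
\[
\norm{K^n(I-K)}\le Cn^{-1/q}.
\]
For $\norm g\le1$ and $h=K^{*n}g$, inequality \eqref{lower} now gives
\[
c\norm h_{-q/2}^2\le\re\scal h{(I-K^*)K^{*n}g}\le Cn^{-1/q}.
\]
By \eqref{dual} with $r=q/2$, we have $\E(n)\le Cn^{-\alpha/q^2}$. It remains to take $q$ close to $1$. \qed

\subsection{Lower bound for arbitrary gains}

We prove (b). Fix $n$ and gains $k_1,\dots,k_n$ depending on $N$. Any subsequence has a further subsequence along which each $k_i\e^2$ converges in $[0,\infty]$. Along it, the $n$ operators converge strongly to contractions $T_i$. By \eqref{upper}, $\norm{T_if-f}\le C\norm f_{-1}$, with $C$ independent of the gains.

Take $0\ne\chi\in C_0^\infty(\Omega)$ and a unit vector $\vartheta\in\R^3$. Let $f$ be $\chi(x)\cos(L\,x\cdot\vartheta)$, normalized in $L^2$. For large $L$ we have $\norm f_{-1}\le C/L$ and $\norm f_\alpha\le CL^\alpha$. If $L$ is a large fixed multiple of $n$, then \eqref{telescope} gives $\norm{T_n\cdots T_1f}\ge1/2$. Dividing $f$ by $\norm f_\alpha$ proves (b). \qed

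\subsection{Lower bound for time reversal}

We prove (c). The skew part of $A$ may move a given error to other frequencies, so we follow many errors at once.

Let $L\ge2$ be an integer. Divide a cube contained in $\Omega$ into $L^3$ equal cubes, and place a rescaled copy of a fixed bump function in each. This gives an orthonormal family $(e_i)_{i\le L^3}$ with $\norm{e_i}_\alpha\le CL^\alpha$. Put
\[
h_i=K^ne_i,\qquad\Sigma_n=\sum_i\norm{h_i}^2 .
\]
For any $h$ we have $\norm h^2-\norm{Kh}^2\le2\kappa\re\scal{Ah}h$. So Lemma~\ref{coercive}(b) yields
\begin{equation}\label{drop}
\Sigma_n-\Sigma_{n+1}\le2\kappa^2\sum_i|\scal{A_2h_i}{h_i}| .
\end{equation}

Fix $0<r<1/2$. Since $K^n$ is a contraction, Bessel's inequality gives
\[
\sum_i\Bigl|\int h_i(x)e^{-ix\cdot\xi}\ud x\Bigr|^2\le|\Omega|,\qquad\xi\in\R^3 .
\]
We use this for $|\xi|\le L$, and $\Sigma_n\le L^3$ for $|\xi|>L$. The result is
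\begin{equation}\label{bessel}
\sum_i\norm{h_i}_{-r}^2\le CL^{3-2r}.
\end{equation}

Split $G_s=G_s'+G_s''$ according to whether $|x-y|\le L^{-3}$ or not. On $\re s=s_0$, Schur's test gives $\norm{G_s'}\le CL^{-3}$, and the Hilbert--Schmidt norm of $G_s''$ satisfies $\norm{G_s''}_{\rm HS}^2\le C\log L$. By Lemma~\ref{traces}(b), the part $G_s'$ contributes $O(1)$ to the sum in \eqref{drop}.

For the other part, note that $h\mapsto\hat u_h(-\bar s)$ is bounded from $L^2(\Omega)$ to $L^2(\omega)$, uniformly on $\re s=s_0$. This follows from \eqref{l2} and the Cauchy--Schwarz inequality in time. Therefore
\[
\sum_i\norm{(G_s'')^*\hat u_{h_i}(-\bar s)}_\omega^2\le C\log L .
\]
By the Cauchy--Schwarz inequality in $(i,\la)$, the contribution of $G_s''$ is at most
\[
C\Bigl(\sum_i\int|s|^{-2r}\norm{\hat u_{h_i}(s)}_\omega^2\ud\la\Bigr)^{1/2}
\Bigl(\log L\int|s|^{2r-2}\ud\la\Bigr)^{1/2}
\le C_rL^{3/2-r}\sqrt{\log L},
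\]
where we used Lemma~\ref{traces}(b) and \eqref{bessel}.

Given $0<\gamma<1$, we take $r$ close to $1/2$ and obtain $\Sigma_n-\Sigma_{n+1}\le C_\gamma L^{1+\gamma}$ for all $n$. Since $\Sigma_0=L^3$, we have $\Sigma_n\ge L^3/2$ as long as $n\le c_\gamma L^{2-\gamma}$. For such $n$, some $e_i$ satisfies $\norm{K^ne_i}^2\ge1/2$, so that $\E(n)\ge cL^{-\alpha}$. The choice $L\asymp n^{1/(2-\gamma)}$, with $\gamma$ small, proves (c). \qed

\subsection{Uniformly distributed sensors}\label{uniform}

We prove (d). The operator $A$ now commutes with rotations. Write $f=\sum_\ell f_\ell$ for the decomposition by degree of spherical harmonics. On degree $\ell$, $G_s$ acts as the scalar
\[
g_\ell(s)=\frac12\int_0^2e^{-st}P_\ell(1-t^2/2)\ud t,\qquad g_\ell(i\la)=-i\la\,j_\ell(\la)h_\ell^{(2)}(\la).
\]
Here $P_\ell$, $j_\ell$ and $h_\ell^{(2)}$ are the Legendre, spherical Bessel and spherical Hankel functions. For $\re s\ge0$ we have $|g_\ell|\le1$ and $g_\ell(s)=O_\ell(1/|s|)$. Also $\im g_\ell(i\la)=-\la j_\ell(\la)^2$.

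{\sf Self-adjointness.} Let $f=f_\ell\in C_0^\infty(\Omega)$. In \eqref{Apoint} we may replace $\hat u_f(s)$ by $u_f^\sharp(s)$: the added term $\hat u_f(-s)$ contributes nothing, as one sees by letting $\re s\to+\infty$. In $B(0,1)$, the functions $u_f^\sharp(s)$ and $\kappa G_s[sY(s)u_f^\sharp(s)]$ both solve $(s^2-\Delta)v=0$. Their boundary values differ by the factor $\kappa g_\ell/(1+\kappa g_\ell)$, so the functions themselves do. This factor is the Laplace transform of a real function $b_\ell\in L^2_{\rm loc}[0,\infty)$. Hence
\[
\kappa Af=1_\Omega\int_0^2b_\ell(t)\cos(t\sqrt{-\Delta})f\ud t ,
\]
and $K$ is self-adjoint. By Lemma~\ref{peripheral}, its spectrum lies in $[-1+c,1]$. Thus
\begin{equation}\label{ritt}
\norm{K^n(I-K)}\le C/n .
\end{equation}

{\sf The quadratic form.} The function $1+\kappa g_\ell$ has no zero in $\re s\ge0$. For $\re s>0$ this follows from $\re(sg_\ell)\ge0$. On the imaginary axis, $g_\ell$ is real only where $j_\ell$ vanishes, and there $g_\ell=0$, or at $s=0$, where $g_\ell>0$.

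The pole of $Y$ at $s=0$ is cancelled, because $\hat u_f(0)=0$ on $S$. Moving the line in \eqref{A} to the imaginary axis, degree by degree, and taking real parts, we find
\begin{equation}\label{form}
\scal{Af}f=2\kappa\sum_\ell\int_\R\frac{j_\ell(\la)^2}{|1+\kappa g_\ell(i\la)|^2}\,\norm{\hat u_{f_\ell}(i\la)}_\omega^2\ud\la .
\end{equation}

{\sf Upper bound.} Let $F_\ell(\la)$ be the integral of the squared modulus of the Fourier transform of $f_\ell$ over the sphere of radius $|\la|$. The plane wave expansion gives $\norm{u_{f_\ell}^\sharp(i\la)}_\omega^2=c\,\la^2j_\ell(\la)^2F_\ell(\la)$, with an absolute constant $c$. So \eqref{form} implies $\scal{Af}f\ge c\sum_\ell\int\la^2j_\ell^4F_\ell$. By Lemma~\ref{traces}(c) and the Cauchy--Schwarz inequality,
\begin{align*}
\norm f_{-1}^2&\le C\sum_\ell\int\jl^{-2}\la^2j_\ell^2F_\ell\\
&\le C\Bigl(\sum_\ell\int\la^2j_\ell^4F_\ell\Bigr)^{1/2}\Bigl(\sum_\ell\int\jl^{-2}F_\ell\Bigr)^{1/2}
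\le C\scal{Af}f^{1/2}\norm f_{-1}.
\end{align*}
Thus $\scal{Af}f\ge c\norm f_{-1}^2$. With \eqref{ritt}, this gives $\norm{K^ng}_{-1}^2\le C/n$ for $\norm g\le1$. By \eqref{dual}, $\E(n)\le Cn^{-\alpha/2}$.

{\sf Lower bound.} We have $j_0(\la)^2\le C\jl^{-2}$ and $|1+\kappa g_0(i\la)|\ge c$. So \eqref{form} and Lemma~\ref{traces}(b) give $\scal{Af}f\le C\norm f_{-1}^2$ for radial $f$. Take $0\ne\chi\in C_0^\infty(0,R)$, and let $f$ be $\chi(|x|)\cos(L|x|)$, normalized in $L^2$. For large $L$, Jensen's inequality for the spectral measure of $f$ gives
\[
\norm{K^nf}^2\ge\scal{Kf}f^{2n}\ge(1-CL^{-2})^{2n}.
\]
As $\norm f_\alpha\le CL^\alpha$, taking for $L$ a large multiple of $\sqrt n$ gives $\E(n)\ge cn^{-\alpha/2}$. \qed

\begin{Remark}
The smoothness of the profile was used only in \eqref{imm}, and it affects the exponent. For $\phi_0=1_{[0,1]}$ one has $m(z)=1-\tanh\sqrt z/\sqrt z$, so that $\im m(i\la)/\la\asymp\jl^{-3/2}$. Take $0<\beta<\infty$ and the geometry of (d). Then \eqref{lower} holds with $q=3/2$, and $K$ is self-adjoint by the argument above, with $m(\beta s)g_\ell$ in place of $g_\ell$. On degree $0$ we have $|Y(i\la)|\le C|\mu(i\la)|$, whence $\re Y(i\la)\le C(\re\mu+|\mu|^2)\le C\jl^{-3/2}$. The last two steps of the proof then give $\E(n)\asymp n^{-2\alpha/3}$.
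\end{Remark}

\section{Conclusions}

For small sensors with bounded total capacity, the gain of the BFN algorithm should be of order $\e^{-2}$. Gains of smaller order give $A=0$. This includes a fixed gain, and the largest gain $k\asymp1/\e$ allowed by an explicit treatment of the feedback when a sensor is one pixel wide. Gains of larger order behave like time reversal. Under (V) the limiting data determine the source stably, by Lemma~\ref{traces}(c). The algebraic rates of Theorem~\ref{critical} are therefore due to the algorithms and not to a lack of information.

These results are asymptotic in $N$, and we have not estimated how large $N$ must be for a given number of iterations. They do not cover the two-dimensional simulations of \cite{BM}, where capacity is logarithmic, nor variable speeds, noise, or the regime $N\e\to\infty$.

\end{document}
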